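# One Loss for Arbitrarily Many Decisions: A K-th Root Law and the Cost of Propriety

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast on $K$ outcomes is fitted by minimizing one population loss over a misspecified class. It is judged by the largest regret, in each context, among $m$ finite-action tasks with losses in $[0,1]$. A proper score is known to come within a factor $m$ of the best predictor in the class. We determine the optimal worst-case factor when an additive slack $0<\delta\le 1/100$ is allowed, for arbitrary decision boundaries and up to constants depending only on $K$.

Over all losses, the factor is $\min\{m,\delta^{-(K-1)}\}$. Hence, if the best predictor has risk at most $\eta$, a loss tuned to the tasks and to $\eta$ guarantees risk $O_K(\eta^{1/K})$ for any number of tasks, and this exponent is optimal. Proper scores achieve the same order for $K=2$. For $K\ge3$ their factor remains of order $m$: there is an instance on which every strictly proper score prefers a predictor of constant risk to one of risk $O(1/m)$. Adding a Brier baseline of weight $\varepsilon\le1$ to the target caps each factor at $1/(\varepsilon\delta)$. The upper bound rests on a sparsification theorem for decision tasks.

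## 1 Introduction

When a model class does not contain the truth, the training loss decides which errors the fitted forecast makes, and users with different costs disagree about which errors matter (Elliott et al., 2016). Anonymous (2027) measures how well one loss serves all users through the target

$$T_\varepsilon(p,q)=\varepsilon\|p-q\|_2^2+\max_{1\le j\le m}R_j(p,q).\tag{1}$$

Here $p$ is the true distribution on $K$ outcomes, $q$ is the report, and $R_j$ is the regret of task $j$. We have specialized that paper's baseline divergence to the Brier divergence.

That paper shows that minimizing the baseline-augmented sum of the task scores comes within a factor $m$ of the best target risk in the class. It proves this sharp for $m\le K-1$ orthogonal tasks, using boundary crossings whose length tends to zero, and leaves general arrangements of boundaries open.

A public forecast typically has few outcomes and very many users. A factor $m$ then says nothing once the best risk exceeds $1/m$. We ask whether a good predictor in the class ensures a good loss minimizer, however many users there are. To make the question quantitative, we study guarantees of the form

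$$\mathcal R_T(h_S)\le\kappa\,\mathcal R_T^\star+\delta,\tag{2}$$

where $h_S$ minimizes the population risk of a loss $S$, $\mathcal R_T$ is the expected target, and $\mathcal R_T^\star$ is its minimum over the class.

For task losses in $[0,1]$, $0\le\varepsilon\le1$ and $0<\delta\le1/100$, the best $\kappa$ for the worst family of $m$ tasks has the following order (Theorem 2.2). Constants depend only on $K$, and $1/0=\infty$.

| | $K=2$ | $K\ge3$ |
|---|---|---|
| Any loss | $\min\{m,\delta^{-1}\}$ | $\min\{m,(\varepsilon\delta)^{-1},\delta^{-(K-1)}\}$ |
| Proper scores | $\min\{m,\delta^{-1}\}$ | $\min\{m,(\varepsilon\delta)^{-1}\}$ |

Three results produce this table.

1. **The number of tasks can be removed.** Every family contains $O_K(\delta^{-(K-1)})$ tasks that control the value of information for all the others, up to a constant factor and an error $\delta$ (Theorem 3.1). They yield a loss whose guarantee depends on neither $m$ nor $\varepsilon$ (Theorem 3.3).
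2. **The exponent is optimal for every loss.** Two calibrated predictors can have the same joint law of report and outcome while their task risks have orders $\delta$ and $\delta^K$ (Theorem 4.1).
3. **Propriety has an unbounded cost when $K\ge3$.** In the worst case, no proper score improves on the better of the task sum and the Brier score by more than a constant (Theorem 5.1). Yet the loss in item 1 violates propriety by at most $\delta$.

## 2 Regret transfer with slack

Let $\Delta_K$ be the probability simplex and put $d=K-1\ge1$. Task $j$ has finitely many actions $a$, with loss vectors $\ell_{ja}\in[0,1]^K$. Write

$$G_j(p)=-\min_a\langle p,\ell_{ja}\rangle,\qquad r_{ja}(p)=G_j(p)+\langle p,\ell_{ja}\rangle\ge0 .$$

A *decoder* assigns to each report $q$ a nonempty set $B_j(q)$ of actions with $r_{ja}(q)=0$. We set $R_j(p,q)=\max_{a\in B_j(q)}r_{ja}(p)$. Singletons give deterministic tie breaking, and full sets give protection against every tied action. All our results hold under either convention.

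A *loss* is any function $S:\Delta_K\times[K]\to\mathbb R$. Put $L_S(p,q)=\sum_yp_yS(q,y)$. The loss is *$\delta$-proper* if $L_S(p,p)\le L_S(p,q)+\delta$ for all $p,q$. A *proper score* is a $0$-proper loss.

A population consists of a law on a finite context space and a truth $p_x$ at each context. A predictor $h$ reports $q_h(x)$ and has target risk $\mathcal R_T(h)=\mathbb E\,T_\varepsilon(p_X,q_h(X))$. It is *calibrated* if $\mathbb E[p_X\mid q_h(X)]=q_h(X)$.

**Definition 2.1 (Optimal factors).** A loss $S$ has *guarantee* $(\kappa,\delta)$ for a task family if (2) holds for every population, every finite class, and every minimizer $h_S$ of $\mathbb E L_S(p_X,q_h(X))$ in that class. For each family, take the infimum of $\kappa\ge1$ such that some loss has this guarantee. Let $\kappa_{\rm all}$ be the supremum of these infima over families of at most $m$ tasks. Define $\kappa_{\rm prop}$ in the same way using proper scores only.

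We write $C_K$ and $\asymp_K$ for constants, and for equivalence up to constants, that depend only on $K$.

**Theorem 2.2 (Sharp factor–slack trade-off).** *Let $m\ge1$, $0\le\varepsilon\le1$ and $0<\delta\le1/100$. For every $K\ge2$,*

$$\kappa_{\rm all}\asymp_K\min\{m,(\varepsilon\delta)^{-1},\delta^{-(K-1)}\}.$$

*For $K=2$, $\kappa_{\rm prop}$ has the same order. For $K\ge3$,*

$$\kappa_{\rm prop}\asymp_K\min\{m,(\varepsilon\delta)^{-1}\}.$$

**Corollary 2.3 ($K$-th root law).** *Let $\varepsilon=0$ and $0<\eta\le1$. Then*

$$\sup_{\le m\text{ tasks}}\ \inf_S\ \sup\{\mathcal R_T(h_S):\mathcal R_T^\star\le\eta\}\asymp_K\min\{m\eta,\eta^{1/K}\},$$

*where the inner supremum is over populations, classes and minimizers. If $K\ge3$ and $S$ must be proper, the order is $\min\{m\eta,1\}$.*

Appendix F derives both statements from the next three sections. Every upper bound uses the following additive version of the sandwich argument of Anonymous (2027).

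**Lemma 2.4 (Transfer).** *Suppose that some $F:\Delta_K\to\mathbb R$ satisfies*

$$T_\varepsilon(p,q)-\delta_1\le L_S(p,q)+F(p)\le\kappa T_\varepsilon(p,q)+\delta_2\quad\text{for all }p,q.$$

*Then $S$ has guarantee $(\kappa,\delta_1+\delta_2)$.*

To prove it, apply the left inequality to $h_S$ and the right one to a best predictor. The term $\mathbb EF(p_X)$ is the same for both.

The Brier score $S_B(q,y)=\|q-e_y\|_2^2$ has excess risk $\|p-q\|_2^2$. Adding $\varepsilon S_B$ to a loss therefore converts a sandwich for $T_0$ with $\kappa\ge1$ into the same sandwich for $T_\varepsilon$. Moreover,

$$T_0(p,q)\le\|p-q\|_1\le\delta+\frac{K}{4\delta}\|p-q\|_2^2 .$$

For $\varepsilon>0$, Lemma 2.4 applied to a multiple of $S_B$ gives the Brier score the guarantee

$$\bigl(1+K/(4\varepsilon\delta),\ \delta\bigr).\tag{3}$$

## 3 A loss for any number of tasks

Regret is discontinuous in the report, so we first work with a continuous quantity. For a random vector $P\in\Delta_K$ with finitely many values, define the *Jensen gap*

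$$J_j(P)=\mathbb EG_j(P)-G_j(\mathbb EP)\ge0 .$$

This is the value to user $j$ of learning $P$ rather than only its mean.

**Theorem 3.1 (Task sparsification).** *There is $C_K\ge1$ with the following property. For every finite task family and $0<\rho\le1$, some set $I$ of at most $C_K\rho^{-d}$ of its tasks satisfies*

$$J_j(P)\le72d^2\sum_{i\in I}J_i(P)+C_K\rho\qquad\text{for all }j\text{ and }P.\tag{4}$$

At a fixed center, the second differences of the tasks are even convex functions of the displacement. Only $d$ tasks are needed to detect, after a dilation, when any of them exceeds a given level. We decompose a Jensen gap into second differences at dyadic scales. Long differences need few centers and can be treated more precisely, so both the number of tasks and the total error form convergent series (Appendix A).

The next lemma passes from Jensen gaps to arbitrary reports.

**Lemma 3.2 (From Jensen gaps to a loss).** *Let $w_i\ge0$, $W=\sum_iw_i$, $F=\sum_iw_iG_i$ and $\delta\ge0$. Suppose that $KJ_j(P)\le\sum_iw_iJ_i(P)+\delta$ for all $j$ and $P$. Then some $\delta$-proper loss $S$ satisfies*

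$$T_0(p,q)-\delta\le L_S(p,q)+F(p)\le(W+K)\,T_0(p,q)\quad\text{for all }p,q.$$

The loss vector is chosen separately for each report by a separating hyperplane (Appendix B). Taking all $w_i=K$ and $\delta=0$ gives a proper score with guarantee

$$\bigl(K(m+1),\,0\bigr),\tag{5}$$

even when every tied action is protected. Taking the weights from Theorem 3.1 removes $m$.

**Theorem 3.3 (Guarantee independent of the number of tasks).** *For every finite task family, $\varepsilon\ge0$ and $0<\delta\le1$, some $\delta$-proper loss has guarantee $(C_K\delta^{-(K-1)},\delta)$.*

A proper score suffices if the fitted predictor may then be recalibrated, which can take it outside the class.

**Corollary 3.4 (Recalibrated minimizers).** *In the same setting, there is a proper score $S$ for which the predictor $\mathbb E[p_X\mid q_{h_S}(X)]$ always has target risk at most $C_K\delta^{-(K-1)}\mathcal R_T^\star+\delta$. It is $\varepsilon S_B$ plus a multiple of the sum of at most $C_K\delta^{-(K-1)}$ task losses.*

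## 4 A lower bound for every loss

The population risk of any loss depends only on the joint law of report and outcome. We construct two predictors that share this law.

**Theorem 4.1 (Indistinguishable calibrated predictors).** *Let $n\ge2$ be even, $N=n^d$ and $0<\beta\le1/(dn)$. There are $N-1$ tasks, a population, and calibrated predictors $h_{\rm g},h_{\rm b}$ with the same joint law of report and outcome, such that for all decoders and all $\varepsilon\ge0$,*

$$\mathcal R_T(h_{\rm b})\ge\beta/8,\qquad\mathcal R_T(h_{\rm g})\le\beta/N+4\varepsilon\beta^2 .$$

Each task offers a menu of prediction sets. The user pays the price of the chosen set, and a penalty if the set misses the outcome.

The construction follows a path $z_1,\dots,z_N$ through a grid of mesh $\beta$. Translating each edge by one grid step $e$ produces a parallelogram. One predictor pools the truths $z_i+e$ and $z_{i+1}$. The other pools $z_i$ and $z_{i+1}+e$. Both report the center. We arrange that the first pooling is free for every task, while the second is costly for task $i$. The first predictor then incurs task regret only at the two ends of the path (Appendix C).

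The theorem does not depend on adverse tie breaking between the predictors. If a loss depends on the report at all, an extra context of arbitrarily small mass makes $h_{\rm b}$ its unique minimizer.

For $\beta=1/(dn)$, all decision facets lie on $O_K(n)$ hyperplanes and have bounded slope jumps, yet at $\varepsilon=0$ the factor has order $n^{K-1}$. For $K\ge3$ it is thus much larger than the total of the largest slope jumps on these hyperplanes.

## 5 The cost of propriety

With three or more outcomes, the loss of Theorem 3.3 cannot in general be replaced by a proper score.

**Theorem 5.1 (All proper scores misrank).** *Let $K\ge3$, $m\ge1$ and $0<r\le1/6$. There are $m$ three-action tasks, a population on $2m+2$ contexts, and predictors $h_{\rm g},h_{\rm b}$ such that for all decoders and all $\varepsilon\ge0$,*

$$\mathcal R_T(h_{\rm b})\ge r/7,\qquad\mathcal R_T(h_{\rm g})\le r/m+4\varepsilon r^2 .$$

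*Every proper score gives $h_{\rm b}$ a risk no larger than that of $h_{\rm g}$. Every strictly proper score gives it a strictly smaller risk.*

The decision boundaries form a fine sawtooth with one tooth per task, and the truth lies far above it. A report inside a tooth is costly for one user. A report between two teeth is nearly free for all users.

A proper score cannot get worse when the report moves straight toward the truth. We apply this fact along both sides of each tooth and average. The horizontal terms telescope, leaving one boundary term that costs only $O(r/m)$ in target risk (Appendix D).

A sawtooth needs two dimensions, and on two outcomes the obstruction disappears.

**Proposition 5.2 (Binary outcomes).** *For $K=2$, every finite task family, every $\varepsilon\ge0$ and every integer $n\ge1$, some proper score has guarantee $(4n,18/n)$.*

The score takes the largest slope increment over tasks within each of $n$ cells (Appendix E).

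## 6 Related work

The closest work is Anonymous (2027), from which we take the target, the use of divergence sandwiches, and the task-sum bound. It gives exact zero-slack factors for binary tasks, quadratic tasks and independent shared components. Our bounds cover all finite-action arrangements but are worst-case and hold up to constants. Proposition 5.2 is a cellwise analogue of its binary join.

Rankings that hold under all proper scores were studied by Schervish (1989) and Ehm et al. (2016). Theorem 5.1 shows that such a ranking can favor a predictor whose contextwise worst regret is larger by a constant. Properization turns a loss into a proper score by substituting an optimal report (Brehmer & Gneiting, 2020). This changes the ordering within a restricted class, and our separation shows that no conversion to a proper score preserves guarantees of the form (2). Bao & Takatsu (2025) study square-root transfer from proper-loss regret to probability error. Our exponent $1/K$ instead relates achieved target risk to best-in-class target risk.

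Rohatgi et al. (2025) prove approximation barriers for next-token objectives under misspecification. Aiyer et al. (2026) study model evaluation with multiplicative and additive error. Test-based estimators (Baraud, 2021) and omnipredictors (Gopalan et al., 2022) do not minimize one fixed loss, so our lower bounds do not apply to them.

A uniform $\rho$-net of bounded Lipschitz convex functions has size $\exp(\Theta(\rho^{-d/2}))$ (Bronshtein, 1976). Gopalan et al. (2024) obtain small approximate linear bases in one dimension. Theorem 3.1 differs in selecting members of the given family, which is what keeps the resulting loss below a multiple of the target.

Several tools are standard. The sparsification proof uses barycentric spanners (Awerbuch & Kleinberg, 2008), in the spirit of quantitative Helly theorems (Bárány et al., 1982), and a Whitney decomposition. Monotonicity of proper scores along lines is known as order sensitivity (Fissler & Ziegel, 2019). The sawtooth was suggested by the fact that kinks of convex functions lie on graphs of differences of convex functions (Zajíček, 1979).

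## 7 Conclusion and limitations

On a fixed number of outcomes, one loss can serve any number of bounded decision tasks. Without a baseline, its optimal worst-case risk is the $K$-th root of the best risk in the class. For $K\ge3$, no proper score achieves this by minimization within the class.

Our results concern population minimizers. The loss depends on the tasks and on $\delta$, its task component is piecewise constant in the report, and we give no efficient training method. The constants do not match as functions of $K$. An exact formula for the factor of an individual general arrangement remains open.

## References

Aiyer, S., Mansour, Y., Moran, S., and Shao, H. (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

Anonymous (2027). One proper score for many decisions: Sharp regret transfer under misspecification. ICLR 2027 submission.

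Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

Bao, H. and Takatsu, A. (2025). Proper losses regret at least 1/2-order. *JMLR* 26.

Bárány, I., Katchalski, M., and Pach, J. (1982). Quantitative Helly-type theorems. *Proc. AMS* 86.

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Relat. Fields* 180.

Brehmer, J. and Gneiting, T. (2020). Properization: Constructing proper scoring rules via Bayes acts. *Ann. Inst. Stat. Math.* 72.

Bronshtein, E. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. (2016). Of quantiles and expectiles. *JRSS B* 78.

Elliott, G., Ghanem, D., and Krüger, F. (2016). Forecasting conditional probabilities of binary outcomes under misspecification. *Rev. Econ. Stat.* 98.

Fissler, T. and Ziegel, J. (2019). Order-sensitivity and equivariance of scoring functions. *Electron. J. Stat.* 13.

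Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.

Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A., and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. *COLT*.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.

Schervish, M. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29.

## A Task sparsification

The formula for $G_j$ defines a convex function on the whole affine hull of $\Delta_K$, with $|G_j(x)-G_j(x')|\le\frac12\|x-x'\|_1$. Let $E=\{w\in\mathbb R^K:\sum_yw_y=0\}$, which has dimension $d$. For $w\in E$ put

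$$\Phi_j(x,w)=G_j(x+w)+G_j(x-w)-2G_j(x).$$

This function is even and convex in $w$, lies in $[0,\|w\|_1]$, and is $2$-Lipschitz in $x$ for the $\ell_1$ norm.

### A.1 Two reductions

**Lemma A.1.** *Every finitely supported law on $\Delta_K$ is a mixture of laws with the same mean and at most $K$ atoms.*

*Proof.* The weight vectors on its support that have the given mean form a polytope. It is cut out of the nonnegative orthant by $K$ linear equations, so its vertices have at most $K$ nonzero entries. ∎

**Lemma A.2.** *Let $\phi_1,\dots,\phi_m:E\to\mathbb R$ be even convex functions vanishing at $0$, and let $t>0$. There is a set $I$ of at most $d$ indices such that, whenever $\phi_j(w)>t$ for some $j$, also $\phi_i(d\cdot w)>t$ for some $i\in I$.*

*Proof.* Each $Z_j=\{\phi_j\le t\}$ is a closed, convex, symmetric neighborhood of $0$, so its polar $Z_j^\circ$ is compact. Choose from $\bigcup_jZ_j^\circ$ a basis $u_1,\dots,u_b$ of its span with maximal absolute determinant. By Cramer's rule, every vector in the union is a combination of the $u_l$ with coefficients in $[-1,1]$. For each $l$, put into $I$ an index $i$ with $u_l\in Z_i^\circ$.

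Suppose $d\cdot w\in Z_i$ for all $i\in I$. Then $|\langle u_l,w\rangle|\le1/d$ for all $l$. Hence $|\langle u,w\rangle|\le1$ for every $u$ in the union, and the bipolar theorem gives $w\in Z_j$ for all $j$. ∎

### A.2 Proof of Theorem 3.1

**Selecting the tasks.** For each integer $k\ge0$ with $2^k\rho\le1$, put

$$b_k=2^k\rho,\qquad t_k=2^{-k/d}\rho,\qquad X_k=\{x\in\Delta_K:x_y\in b_k\mathbb Z\text{ for some }y\}.$$

The set $X_k$ is a union of at most $2K/b_k$ slices, each of dimension at most $d-1$ and $\ell_1$ diameter at most $2$. By the volume bound, it has a $t_k$-net with at most $(2K/b_k)(5/t_k)^{d-1}$ points.

Consider the levels $t\in\{t_k,2t_k,4t_k,\dots\}$ below $Kb_k$. There are at most $K+2k$ of them. For each net point $x'$ and each level, apply Lemma A.2 to the functions $\Phi_j(x',\cdot)$. Let $I$ be the union of all the selected sets, over all $k$. Since $b_k^{-1}t_k^{-(d-1)}=\rho^{-d}2^{-k/d}$,

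$$|I|\le2Kd\,5^{d-1}\rho^{-d}\sum_{k\ge0}(K+2k)2^{-k/d}\le C_K\rho^{-d}.$$

Let $x\in X_k$ and $\|w\|_1\le Kb_k$, and let $x'$ be a net point within $t_k$ of $x$. Either $\Phi_j(x',w)\le t_k$, or some level satisfies $t<\Phi_j(x',w)\le2t$. In the second case, $\Phi_j(x',w)\le2\Phi_i(x',d\cdot w)$ for a single $i\in I$. Moving the center back to $x$ changes each second difference by at most $2t_k$. In both cases,

$$\Phi_j(x,w)\le7t_k+2\sum_{i\in I}\Phi_i(x,d\cdot w).\tag{6}$$

**Laws with two atoms.** Choose a coordinate $y$ in which the two atoms differ most, and let $s_-<s_+$ be its values. Parametrize the line through the atoms as $x(s)$ with $x(s)_y=s$. Its velocity $v$ has $\|v\|_1\le K$.

Let $\mu_j$ be the second-derivative measure of $s\mapsto G_j(x(s))$. It is nonnegative and has mass at most $K$. With $\tau(s)=\mathbb E(P_y-s)_+-(\mathbb EP_y-s)_+$,

$$J_j(P)=\int\tau\,d\mu_j,\qquad\Phi_j(x(c),bv)=\int(b-|s-c|)_+\,d\mu_j(s)\quad(b>0).\tag{7}$$

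The function $\tau$ vanishes outside $[s_-,s_+]$. On that interval it is nonnegative, concave, and at most $\theta(s):=\min\{s-s_-,s_+-s\}$.

Let $\mathcal W$ consist of the pairs $(k,c)$ with $c\in b_k\mathbb Z$ and $2db_k\le\theta(c)\le7db_k$. For such a pair, $x(c)\in X_k$, and $\lambda_{k,c}:=\tau(c)/b_k\le7d$. Each $k$ occurs in at most $12d$ pairs. Furthermore,

$$\tfrac12\tau(c)\le\tau(s)\le\tfrac32\tau(c)\qquad\text{if }|s-c|\le db_k.\tag{8}$$

The lower bound holds because $s$ is the midpoint of $c$ and $2s-c\in[s_-,s_+]$. The upper bound then follows from $\tau(s)+\tau(2c-s)\le2\tau(c)$.

We claim that for all $s$,

$$\tau(s)\le3d\rho+3\sum_{\mathcal W}\lambda_{k,c}(b_k-|s-c|)_+,\tag{9}$$

$$\sum_{\mathcal W}\lambda_{k,c}(db_k-|s-c|)_+\le12d^2\tau(s).\tag{10}$$

Inequality (9) is immediate if $\theta(s)<3d\rho$. Otherwise choose $k$ with $3db_k\le\theta(s)<6db_k$, and $c\in b_k\mathbb Z$ with $|s-c|\le b_k/2$. Then $(k,c)\in\mathcal W$, and its summand is at least $\tau(c)/2\ge\tau(s)/3$.

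A nonzero summand in (10) requires $db_k<\theta(s)<8db_k$. This allows at most three values of $k$, each with at most $2d$ values of $c$. By (8), each summand is at most $d\tau(c)\le2d\tau(s)$. This proves (10).

Now integrate (9) against $\mu_j$, apply (6), and integrate (10) against each $\mu_i$. By (7),

$$\begin{aligned}J_j(P)&\le3dK\rho+3\sum_{\mathcal W}\lambda_{k,c}\Bigl(7t_k+2\sum_{i\in I}\Phi_i(x(c),db_kv)\Bigr)\\&\le3dK\rho+1764d^2\sum_{k}t_k+72d^2\sum_{i\in I}J_i(P).\end{aligned}$$

Since $\sum_kt_k\le\rho/(1-2^{-1/d})$, this is (4) for two atoms.

**General laws.** Merge two atoms of total mass $\pi$ into their conditional mean. Every $J_j$ decreases by $\pi$ times its gap on the conditional two-atom law. A law with at most $K$ atoms becomes a point after at most $d$ merges. Thus (4) holds for it, with the additive term multiplied by $d$. Jensen gaps are affine in the law when the mean is fixed, so Lemma A.1 completes the proof. ∎

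## B Construction of the loss

### B.1 Proof of Lemma 3.2

Fix $q$. We first show that every $P$ with mean $\bar p$ satisfies

$$\mathbb ET_0(P,q)\le\mathbb EF(P)-F(\bar p)+KT_0(\bar p,q)+\delta.\tag{11}$$

By Lemma A.1, we may assume that $P$ has at most $K$ atoms. At the $l$-th atom, choose a task $j_l$ and an action $a_l\in B_{j_l}(q)$ attaining $T_0(\cdot,q)$. Regrets are nonnegative, so

$$\mathbb ET_0(P,q)\le\sum_l\mathbb Er_{j_la_l}(P)=\sum_l\bigl(J_{j_l}(P)+r_{j_la_l}(\bar p)\bigr)\le K\max_jJ_j(P)+KT_0(\bar p,q).$$

The hypothesis now gives (11).

Choose $a_i(q)\in B_i(q)$, depending only on the set $B_i(q)$, and define

$$\phi(p)=T_0(p,q)-F(p)-\delta,\qquad\psi(p)=\sum_iw_i\langle p,\ell_{i,a_i(q)}\rangle+KT_0(p,q).$$

The function $\psi$ is finite and convex on the affine hull of $\Delta_K$, and $\psi\ge-F+KT_0(\cdot,q)$. By (11), $\mathbb E\phi(P)\le\psi(\mathbb EP)$. Hence the convex hull of the graph of $\phi$ over $\Delta_K$ is disjoint from the open convex set $\{(p,z):z>\psi(p)\}$.

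A separating hyperplane cannot be vertical, because $\psi$ is finite everywhere. It is therefore the graph of an affine function lying between $\phi$ and $\psi$ on $\Delta_K$. Let $S(q,y)$ be its value at $e_y$. Then

$$T_0(p,q)-\delta\le L_S(p,q)+F(p)\le\sum_iw_ir_{i,a_i(q)}(p)+KT_0(p,q)\le(W+K)T_0(p,q).$$

Since $T_0(p,p)=0$, it follows that $L_S(p,p)\le-F(p)\le L_S(p,q)+\delta$. The construction depends on $q$ only through the sets $B_j(q)$, so finitely many loss vectors suffice. ∎

### B.2 Proofs of Theorem 3.3 and Corollary 3.4

Apply Theorem 3.1 with $\rho=\delta/(KC_K)$. Set $w_i=72Kd^2$ for $i\in I$ and $w_i=0$ otherwise. The hypothesis of Lemma 3.2 holds, and $W=O_K(\delta^{-d})$. Adding $\varepsilon S_B$ to the resulting loss preserves $\delta$-propriety. Lemma 2.4 then proves Theorem 3.3.

For the corollary, use $S(q,y)=\varepsilon S_B(q,y)+\sum_iw_i[\ell_{i,a_i(q)}]_y$. This score is proper, with excess risk

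$$D(p,q)=\varepsilon\|p-q\|_2^2+\sum_iw_ir_{i,a_i(q)}(p)\le\max\{1,W\}\,T_\varepsilon(p,q).$$

Let $P$ have the law of $p_X$ given $q_{h_S}(X)=q$, and let $\bar p$ be its mean. Inequality (11) at the report $\bar p$, followed by propriety, gives

$$\mathbb ET_\varepsilon(P,\bar p)\le\mathbb ED(P,\bar p)+\delta\le\mathbb ED(P,q)+\delta.$$

Average over $q$ and compare the $D$-risk of $h_S$ with that of a best predictor. ∎

## C Indistinguishable calibrated predictors

### C.1 A path through the grid

Define a path $\Gamma_k$ through $\{0,\dots,n-1\}^k$ recursively. The path $\Gamma_0$ is a point. The path $\Gamma_k$ visits the layers $t=0,\dots,n-1$ of the last coordinate in order, following $\Gamma_{k-1}$ forward in even layers and backward in odd layers. Its edges are unit grid edges. For $k\ge1$ it starts at the origin and, since $n$ is even, ends at $(0,\dots,0,n-1)$.

A *menu function* on $\mathbb R^k$ is a finite maximum of affine functions with gradients in $\{0,1\}^k$ and integer intercepts.

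**Lemma C.1.** *Let $\Sigma$ be a possibly empty initial or final segment of the vertices of $\Gamma_k$. There are menu functions $U,V$, affine on every edge of $\Gamma_k$, with $V-U=\mathbf 1_\Sigma$ at the vertices.*

*Proof.* Replacing $(U,V)$ by $(V,U+1)$ complements $\Sigma$, so it suffices to treat final segments. For $k=0$, use constants.

For $k\ge1$, a final segment consists of all layers above some layer $a$, together with an initial or final segment of $\Gamma_{k-1}$ in layer $a$. Take $U',V'$ for the latter segment. The difference $w=V'-U'$ is affine on each edge of $\Gamma_{k-1}$ and takes values in $[0,1]$ there. For an integer $b$, define the menu function

$$H_b(x,t)=\max\{U'(x),V'(x)+t-b\}=U'(x)+(w(x)+t-b)_+.\tag{12}$$

Along an edge of $\Gamma_k$, either $t$ or $w$ is a constant integer, and the other stays between two consecutive integers. So $w+t-b$ does not take both signs, and $H_b$ is affine on the edge.

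At the vertices, $H_a-H_{a+1}$ equals $0$ below layer $a$, equals $w$ in layer $a$, and equals $1$ above it. Take $V=H_a$ and $U=H_{a+1}$. ∎

Let $z_1,\dots,z_N$ be the vertices of $\Gamma_d$, let $e$ be the last coordinate vector, and put $c_i=(z_i+z_{i+1}+e)/2$ for $i<N$.

**Lemma C.2.** *For each $i<N$ there is a menu function $M_i$ on $\mathbb R^d$ such that:*

*(a) $M_i$ is affine on $[z_l+e,z_{l+1}]$ for every $l<N$;*

*(b) $M_i(z_i)+M_i(z_{i+1}+e)-2M_i(c_i)=1$.*

*Proof.* Let $z_i$ lie in layer $a$. Apply Lemma C.1 in dimension $d-1$ to the vertices of that layer visited after $z_i$. With the resulting $U',V',w$, put $M_i=H_{a+1}$ as in (12).

For (a), the segment is a point if $z_{l+1}=z_l+e$. Otherwise $z_l=(x,b)$ and $z_{l+1}=(x',b)$ for an edge $[x,x']$ of $\Gamma_{d-1}$. Along the segment, $U'$ is affine, and $w+t-a-1$ is affine with integer endpoint values

$$w(x)+b-a\quad\text{and}\quad w(x')+b-a-1.$$

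These have strictly opposite signs only if $w(x)=1$, $w(x')=0$ and $b=a$. That is impossible, because $w$ does not decrease along layer $a$.

For (b), the term $U'$ is affine on $[z_i,z_{i+1}+e]$. The quantity $w+t-a-1$ equals $-1$, $0$ and $1$ at $z_i$, $c_i$ and $z_{i+1}+e$, whether the step from $z_i$ stays in the layer or moves up. ∎

### C.2 Proof of Theorem 4.1

**Tasks.** Identify $p\in\Delta_K$ with $x=(p_1,\dots,p_d)/\beta$. Since $\beta dn\le1$, the cube $[0,n]^d$ lies in the simplex.

We can write $\beta M_i(x)=\max_A\{p(A)-\pi_A\}$ for a menu of sets $A\subseteq[d]$ with prices $\pi_A$. Subtract the least price from all prices. A set whose price then exceeds $1$ is never optimal and can be deleted. Give each remaining set the loss

$$\tfrac12\bigl(\mathbf 1\{y\notin A\}+\pi_A\bigr)\in[0,1].$$

The resulting task has $G_i=\frac\beta2M_i$ on the simplex, up to a constant.

**Population and predictors.** The contexts are $(i,\sigma,u)\in[N]\times\{0,1\}\times[n]$, with uniform law and truth $z_i+\sigma e$.

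- The predictor $h_{\rm b}$ reports $c_i$ on $(i,0,\cdot)$ and $(i+1,1,\cdot)$ for each $i<N$. On $(1,1,\cdot)$ and $(N,0,\cdot)$ it reports the truth, which is $e$ and $(n-1)e$ respectively.
- The predictor $h_{\rm g}$ reports $c_i$ on $(i,1,\cdot)$ and $(i+1,0,\cdot)$ for each $i<N$. The remaining contexts $(1,0,u)$ and $(N,1,u)$ have truths $0$ and $ne$. There it reports $e$ and $(n-1)e$ respectively if $u<n$, and swaps these two reports if $u=n$.

Each predictor has groups of mass $1/N$ reporting the $c_i$, and groups of mass $1/(2N)$ reporting $e$ and $(n-1)e$. In every group the mean truth equals the report. Both predictors are therefore calibrated, and their joint laws of report and outcome agree.

**Risk of $h_{\rm b}$.** By Lemma C.2(b), any Bayes action of task $i$ at $c_i$ has regrets at $z_i$ and $z_{i+1}+e$ that sum to $\beta/2$. Hence

$$\mathcal R_T(h_{\rm b})\ge\frac{N-1}{2N}\cdot\frac\beta2\ge\frac\beta8 .$$

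**Risk of $h_{\rm g}$.** Take any task and any of its Bayes actions at $c_i$. By Lemma C.2(a), the regret of this action is affine on $[z_i+e,z_{i+1}]$. It is nonnegative and vanishes at the midpoint, so it vanishes at both ends. The squared error $\|p-q\|_2^2$ on these contexts is at most $\frac32\beta^2$.

The remaining contexts have total mass $1/N$. There the truth and report differ by $\pm se$, where $\mathbb Es=2(n-1)/n$ and $\mathbb Es^2=n-1$. Menu functions have slopes in $[0,1]$ along $e$, so every regret is at most $\beta s/2$. The squared error is $2\beta^2s^2$. Therefore

$$\mathcal R_T(h_{\rm g})\le\frac\beta N+\varepsilon\Bigl(\frac32\beta^2+\frac{2(n-1)\beta^2}{N}\Bigr)\le\frac\beta N+4\varepsilon\beta^2.\qquad∎$$

## D Proof of Theorem 5.1

Use coordinates $x=p_1-\frac13$ and $z=p_2-\frac13$. All truths and reports will be supported on the first three outcomes, so these coordinates determine them. For small $\gamma>0$, put $x_j=(4j-2)\gamma$ and

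$$v_j=(4j\gamma,0)\ \ (0\le j\le m),\qquad t_j=(x_j,\gamma),\quad p^j=t_j+(0,r)\ \ (1\le j\le m),\qquad u=(2r,0).$$

These points lie in the simplex because $r\le1/6$.

Task $j$ has three actions, with expected payoffs

$$0\qquad\text{and}\qquad\tfrac13\bigl(z-\tfrac32\gamma\pm(x-x_j)\bigr).$$

Its losses are $\frac12$ minus the payoffs, and they lie in $[0,1]$ for small $\gamma$. At $t_j$, task $j$ strictly prefers the zero action. At each $v_i$, every task strictly prefers a nonzero action.

Take $2m+2$ equally likely contexts:

| Truth | Report of $h_{\rm b}$ | Report of $h_{\rm g}$ |
|---|---|---|
| $p^j$, for $1\le j\le m$ | $t_j$ | $v_{j-1}$ |
| $p^j$, for $1\le j\le m$ | $t_j$ | $v_j$ |
| $u$ | $v_m$ | $v_0$ |
| $v_0$ | $v_0$ | $v_m$ |

**Score comparison.** Let $S$ be proper, and extend $L=L_S$ affinely in its first argument. For reports $v\ne t$, the affine function $L(\cdot,v)-L(\cdot,t)$ is nonpositive at $v$ and nonnegative at $t$. It is therefore nonnegative at $t+\lambda(t-v)$ for all $\lambda\ge0$. It is positive there if $S$ is strictly proper.

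We have $p^j+u=t_j+\frac r\gamma(t_j-v_{j-1})$ and $p^j-u=t_j+\frac r\gamma(t_j-v_j)$. Put $\sigma_j=L(u,v_j)-L(v_0,v_j)$, recalling that $v_0$ is the origin. Then

$$\begin{aligned}2L(p^j,t_j)&=L(p^j+u,t_j)+L(p^j-u,t_j)\\&\le L(p^j+u,v_{j-1})+L(p^j-u,v_j)\\&=L(p^j,v_{j-1})+L(p^j,v_j)+\sigma_{j-1}-\sigma_j.\end{aligned}$$

Summing over $j$ and expanding $\sigma_0-\sigma_m$ gives

$$2\sum_jL(p^j,t_j)+L(u,v_m)+L(v_0,v_0)\le\sum_j\bigl[L(p^j,v_{j-1})+L(p^j,v_j)\bigr]+L(u,v_0)+L(v_0,v_m).$$

The two sides are $2m+2$ times the score risks of $h_{\rm b}$ and $h_{\rm g}$. The inequality holds for every admissible $\gamma$, and it is strict for strictly proper scores.

**Target risks.** On the contexts with truth $p^j$, the predictor $h_{\rm b}$ gives task $j$ regret $(r-\gamma/2)/3$. Thus, for small $\gamma$,

$$\mathcal R_T(h_{\rm b})\ge\frac m{m+1}\cdot\frac{r-\gamma/2}3\ge\frac r7 .$$

On the same contexts, $h_{\rm g}$ induces a nonzero action in every task. Both nonzero payoffs equal $r/3+O(m\gamma)$, so all its regrets are $O(m\gamma)$. Its regrets are at most $4r/3+O(m\gamma)$ at truth $u$, and $O(m\gamma)$ at truth $v_0$.

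As $\gamma\downarrow0$, the task risk of $h_{\rm g}$ thus has upper limit at most $2r/(3m+3)<r/m$. Its mean squared error tends to $(4m+8)r^2/(2m+2)\le3r^2$. Fixing a sufficiently small $\gamma$ proves the theorem. ∎

## E Proof of Proposition 5.2

Identify $\Delta_2$ with $[0,1]$. Among actions tied at a report, the largest regret is attained at an extreme slope. Replacing each task by two copies, we may therefore assume that decoders are singletons. The selected slope $g_j:[0,1]\to[-1,1]$ of $G_j$ is nondecreasing, and

$$R_j(p,q)=\int_q^p\bigl(g_j(s)-g_j(q)\bigr)\,ds.$$

Divide $[0,1]$ into $n$ cells of length $\rho=1/n$. For a cell $Q=[a,b]$, let $\pi_Qs$ be the point of $Q$ nearest to $s$, and put

$$f_Q(s)=\max_j\bigl[g_j(\pi_Qs)-g_j(a)\bigr]-\max_j\bigl[g_j(b)-g_j(\pi_Qs)\bigr].$$

The function $f=\sum_Qf_Q$ is nondecreasing. It defines a proper score with excess risk $D=\sum_QD_Q$, where $D_Q(p,q)=\int_q^p(f_Q(s)-f_Q(q))\,ds$. The construction is symmetric under reflection, so assume $q<p$.

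For the lower bound, a cell with $q<b\le s$ satisfies $f_Q(s)-f_Q(q)\ge g_j(b)-g_j(\max\{a,q\})$ for every $j$. Summing over these cells gives $f(s)-f(q)\ge g_j(s-\rho)-g_j(q)$ when $s\ge q+\rho$. Integration yields $D\ge T_0-2\rho$.

For the upper bound, only cells with $b>q$ and $a<p$ contribute. Such a cell has $D_Q\le2M(p-a)$, where $M=\max_j[g_j(b)-g_j(q)]\le2$. If $p-b\ge\rho$, this is at most $4M(p-b)\le4T_0(p,q)$. At most two other cells contribute, each at most $8\rho$. Hence

$$T_0-2/n\le D\le4nT_0+16/n.$$

Add $\varepsilon S_B$ and apply Lemma 2.4. ∎

## F Proofs of Theorem 2.2 and Corollary 2.3

**Theorem 2.2.** The upper bounds are (3), (5), Theorem 3.3, and Proposition 5.2 with $n=\lceil18/\delta\rceil$. All of them except Theorem 3.3 use proper scores.

For the lower bound on $\kappa_{\rm all}$, put $\beta=16\delta$ and $\nu=\min\{m^{1/d},1/(d\beta)\}$. If $\nu<2$, the claimed order is bounded by a constant depending on $K$, and $\kappa_{\rm all}\ge1$ suffices.

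Otherwise choose an even $n\in[\nu/2,\nu]$ and apply Theorem 4.1. Every loss has $h_{\rm b}$ as a minimizer in the class $\{h_{\rm g},h_{\rm b}\}$. Thus

$$\kappa_{\rm all}\ge\frac{\beta/8-\delta}{\beta n^{-d}+4\varepsilon\beta^2}=\frac1{16\,(n^{-d}+64\varepsilon\delta)}.$$

This has the claimed order, since $n^d\asymp_K\min\{m,\delta^{-d}\}$. The inequality $\kappa_{\rm prop}\ge\kappa_{\rm all}$ settles the proper case for $K=2$. For $K\ge3$, Theorem 5.1 with $r=14\delta\le1/6$ gives

$$\kappa_{\rm prop}\ge\frac1{14\,(m^{-1}+56\varepsilon\delta)}.\qquad∎$$

**Corollary 2.3.** The upper bounds follow from (5), from $T_0\le1$, and from Theorem 3.3 with $\delta=\eta^{1/K}$.

For the lower bound over all losses, put $\nu=\min\{m^{1/d},\eta^{-1/K}\}$, so that the claimed order is $\nu^d\eta$. If $\nu<2$, use one zero–one task and a class consisting of one predictor with risk $\eta$. Otherwise choose an even $n\in[\nu/2,\nu]$ and set $\beta=n^d\eta/d$. Then $\beta\le1/(dn)$, and Theorem 4.1 gives $\mathcal R_T(h_{\rm g})\le\eta$ and $\mathcal R_T(h_{\rm b})\ge n^d\eta/(8d)$.

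For proper scores with $K\ge3$, apply Theorem 5.1 with $r=\min\{m\eta,1/6\}$. ∎
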